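\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\newcommand{\optim}{{\rm OPT}}
\newcommand{\algor}{{\rm ALG}}
\newcommand{\roe}{{\rm RoE}}
\newcommand{\plfu}{{\rm PLFU}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Tight Bounds for Online Paging in Multi-Core Systems\\ with Shared Pages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cores that share a cache often share pages as well.
We study such systems in the timed model of parallel paging: there are $\kappa$ cores, a hit takes one step, a fault takes $s$ steps, pages are fetched only on demand, and cores may be stalled.
If the cores use disjoint pages, a constant-factor larger cache is known to give competitive ratio $O(\log\kappa)$.
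We determine the ratio when pages are shared.
If the offline cache has $k\ge\kappa^3$ slots and the online cache is $\xi\ge2$ times larger, then the optimal ratio is $\Theta(\min\{s,\kappa+\kappa^2/\xi\})$.
This holds for makespan and for mean completion time, and for deterministic and randomized algorithms.

We then study makespan under independent requests, again for $k\ge\kappa^3$.
With a sufficiently large constant $\xi$, the optimal ratio-of-expectations is $\Theta(\min\{s,\kappa\})$ in the worst case over distributions and core loads.
If all cores follow one power-law with fixed exponent $\alpha>1$ on sufficiently many pages, then for any constant $\xi\ge1$ it is $\Theta(\min\{\kappa^{1-1/\alpha},\,1+sk^{1-\alpha}\})$ in the worst case over loads.
Perfect LFU attains this bound, and its ratio is constant when the loads are equal.
\end{abstract}

\section{Introduction}
\label{section-intro}
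A cloud server runs many virtual machines at once.
They compete for one cache, and many of the pages they ask for are the same.
Mari, Mukherjee, Ren and Sankowski~\cite{mari} modeled this situation by $\kappa$ cores that draw requests from a common power-law distribution.
They showed that, in expectation, LRU and Perfect LFU fault only a constant factor more often than the offline optimum.

That analysis takes the merged request sequence as given.
In a real machine the merged sequence depends on the paging algorithm, since a core that faults waits while the others go on, and a scheduler may hold a core back.
The theory of \emph{parallel paging} captures these effects and gives $O(\log\kappa)$-competitive algorithms~\cite{agrawal21,agrawal22}, but it assumes that no two cores use the same page.
This leaves the basic question: \emph{how well can a multi-core cache be managed online when faults take time and pages are shared?}

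We answer this question up to constant factors for caches of at least $\kappa^3$ slots.
When faults are slow enough and the online cache is larger by a suitable constant factor, the answers are as follows.
\begin{itemize}
\item[-] For arbitrary requests, the optimal competitive ratio is $\Theta(\kappa^2)$, even with randomization. No amount of extra cache brings it below $\Omega(\kappa)$.
\item[-] For independent requests, the optimal worst-case ratio-of-expectations for makespan is $\Theta(\kappa)$.
\item[-] For a common power-law with exponent $\alpha>1$ on a large page set, it is $\Theta(\kappa^{1-1/\alpha})$. It is constant if all cores have the same load.
\end{itemize}
The range $\alpha>1$ is the one found in~\cite{mari} for seven of their eight cloud traces.

\paragraph{The parallel paging problem.}
Each of $\kappa$ cores has a finite sequence of page requests, which it must serve in order.
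Different sequences may contain the same page.
Time is discrete, and the cache is initially empty.
A request to a page in the cache is a \emph{hit} and takes one step; several cores may hit a page at once.
On a \emph{fault}, the core spends $s\ge1$ steps fetching the page, which completes the request.
The page occupies a slot from the start of the fetch.
A core that needs a page being fetched by another core waits for that fetch to end.
Pages enter the cache only through faults.
The algorithm may evict any page that is not in use, and may stall any core between two requests.

The \emph{makespan} is the time at which the last core finishes, and the \emph{mean completion time} is the average finishing time of the cores.
An online algorithm learns a request when the preceding request of the same core is completed.
The offline optimum $\optim$ has $k$ slots, and the online algorithm has $K=\xi k$ slots for an integer $\xi\ge1$.
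An algorithm $\algor$ is \emph{$\rho$-competitive} if $\E[\algor]\le\rho\cdot\optim+\beta$ on every input, where $\beta$ does not depend on the input.
Throughout the paper we assume
\begin{equation*}
\kappa\ge4\qquad\text{and}\qquad k\ge\kappa^3 .
\end{equation*}

An algorithm can simulate private cache areas by keeping the union of their contents.
A request then takes one step if its page is in the area of the core, and at most $s+1$ steps otherwise.

\paragraph{Stochastic input model.}
A \emph{load profile} is a vector $(\lambda_1,\dots,\lambda_\kappa)$ of positive integers.
Core $j$ makes $n_j=\lambda_jn$ requests drawn from a distribution $\pi_j$ on a finite page set, and all requests are independent.
In this model the cost is the makespan, and we use the \emph{ratio-of-expectations}
\begin{equation*}
\roe(\algor)=\limsup_{n\to\infty}\frac{\E[\algor]}{\E[\optim]}.
\end{equation*}
Terms $o(n)$ refer to this limit, with all other parameters fixed.
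For a distribution with probabilities $p_1\ge\dots\ge p_m$, its \emph{tail} is $\tau(x)=\sum_{i>x}p_i$.
The distribution is a \emph{power-law} if $p_i$ is proportional to $i^{-\alpha}$.

\paragraph{LRU and Perfect LFU.}
LRU evicts the page whose last use is oldest.
We use the theorem of Sleator and Tarjan~\cite{sleator}: on a single sequence, LRU with $k_1$ slots faults at most $k_1/(k_1-k_2+1)$ times as often as any algorithm with $k_2\le k_1$ slots, plus $O(k_1)$.
When all cores have the same distribution, Perfect LFU ($\plfu$) knows the order of the page probabilities.
In our version it never evicts the $\lfloor k/2\rfloor$ most probable pages, gives each core one private slot for the other pages, and runs all cores at once.
It needs only $k$ slots.

\paragraph{Related works.}
Hassidim~\cite{hassidim} introduced timed multi-core paging and showed that LRU performs badly against an offline algorithm that can delay cores.
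L\'opez-Ortiz and Salinger~\cite{lopez} and Kamali and Xu~\cite{kamali} studied a variant in which cores cannot be stalled.
The closest results to ours are those of Agrawal, Bender, Das, Kuszmaul, Peserico and Scquizzato~\cite{agrawal21,agrawal22}.
For disjoint page sets and constant $\xi$, they obtained ratio $O(\log\kappa)$ for mean completion time and for makespan, which is optimal for deterministic algorithms.
We know of no earlier tight bound for shared pages in their model.

Multi-threaded paging~\cite{feuerstein,seiden} and the $k$-client problem~\cite{alborzi} also let the algorithm choose which sequence to advance.
They count faults or distance, and have no parallel fetches.
The merging game in our Lemma~\ref{lemma-strings} is of this kind, and we prove what we need about it from scratch.
For a single stochastic sequence, see~\cite{mari,kumar}.
Ren~\cite{ren} studies prefetching from predictions with a fixed number of free transfers per round.

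Several of our ideas have relatives elsewhere.
Using one thread to warm the cache for another is a known systems technique~\cite{collins}.
Encodings of graphs by supersequence instances appear in hardness proofs~\cite{jiang}, and ours borrows the idea of additive secret sharing~\cite{ito}.
The contrast between an online loss at every scale and an offline random walk over the scales appears in the lower bound for matching on the line~\cite{peserico}.

\paragraph{Organization.}
Section~\ref{section-theory} states the results and proves the bound for arbitrary requests.
Sections~\ref{section-iid} and~\ref{section-power-law} treat independent requests and power-laws.
Section~\ref{section-conclusion} discusses limitations and open questions.
The appendices contain the proofs of three lemmas.

\section{Theoretical results}
\label{section-theory}
Recall that $\kappa\ge4$ and $k\ge\kappa^3$.
Our main result is the following.

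\begin{theorem}
\label{theorem-main}
Let $\xi\ge2$.
For makespan and for mean completion time, the optimal competitive ratio of parallel paging with shared pages is
\begin{equation*}
\Theta\Big(\min\Big\{s,\ \kappa+\frac{\kappa^2}{\xi}\Big\}\Big),
\end{equation*}
with absolute constants.
The upper bound is attained by a deterministic algorithm.
The lower bound holds for randomized algorithms against an oblivious adversary.
\end{theorem}

\noindent In the next two theorems, the lower bounds hold even for randomized algorithms that know the distributions and the loads.

\begin{theorem}
\label{theorem-iid}
If $\xi\ge2^{14}$, there is a deterministic online algorithm with $\roe=O(\min\{s,\kappa\})$ for all distributions and all load profiles.
For every $\xi\ge1$, there are a common distribution and a load profile on which every online algorithm has $\roe=\Omega(\min\{s,\kappa/\xi\})$.
\end{theorem}

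\begin{theorem}
\label{theorem-power}
Let all cores follow the same power-law with exponent $\alpha>1$ on $m\ge2^{16+\alpha}\kappa K$ pages, and let
\begin{equation*}
\Psi=\min\big\{\kappa^{1-1/\alpha},\ 1+sk^{1-\alpha}\big\}.
\end{equation*}
Then $\roe(\plfu)=O(\Psi)$ for every load profile, and $\roe(\plfu)=O(1)$ for equal loads.
For some load profile, every online algorithm has $\roe=\Omega(\Psi)$.
The constants depend only on $\alpha$ and $\xi$.
\end{theorem}

\noindent{\bf Technical Overview.}
The two factors of $\kappa$ in Theorem~\ref{theorem-main} have different causes.
First, $\optim$ can line the cores up so that many of them use the same working set at the same time.
An algorithm that misses this alignment has room for only $O(\xi)$ working sets, each useful to $O(1)$ cores.
Second, aligned cores can divide the fetching of a working set among themselves, whereas a lone core must fetch all of it.

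The main difficulty is to hide the alignment from an algorithm that may run some cores far ahead to learn about the others.
We do this in two steps.
We encode an arbitrary graph by strings, so that the strings of a clique can be served together and those of an independent set cannot.
We then choose a graph in which following the alignment is a tracking problem that is easy offline and hard online.

Under independent requests there is essentially no alignment to find, and only the second factor remains.
A heavily loaded core can still let the others fetch for it.
If it makes a $1/R$ fraction of all requests, $\optim$ can serve it as if it had a cache of about $Rk$ slots.
Optimizing $R$ gives the exponent in Theorem~\ref{theorem-power}.

We use one standard estimate.
If $X_1,\dots,X_\kappa$ are binomial variables of mean at most $\nu$, not necessarily independent, then Jensen's inequality gives
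\begin{equation}
\label{eq-max}
\E\big[\max_jX_j\big]\le\ln\sum_j\E[e^{X_j}]\le2\nu+\ln\kappa .
\end{equation}

\subsection{Proof of Theorem~\ref{theorem-main}}
Let $Y=\lceil\kappa/\xi\rceil$, so that the claimed ratio is $\Theta(\min\{s,\kappa Y\})$.
The upper bound holds for each core separately, and hence for both objectives.

\begin{proposition}
\label{proposition-upper}
There is a deterministic online algorithm with the following property.
If a schedule with $k$ slots finishes core $j$ at time $C_j$, then the algorithm finishes it by time $30\min\{s,\kappa Y\}\,C_j+15skY$.
\end{proposition}
\begin{proof}
Core $j$ has at most $C_j$ requests.
If $s\le\kappa Y$, give each core one private slot and run all cores at once.
Core $j$ then finishes by time $(s+1)C_j$.

Otherwise, form $\lfloor\xi/2\rfloor$ areas of $2k$ slots, and assign at most $3Y$ cores to each area.
The unfinished cores of an area take turns in cyclic order.
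A turn starts with the area empty.
It ends when the core finishes, has served $sk$ requests, or is about to request a $(2k+1)$-st distinct page.
Thus a turn lasts at most $2k(s+1)+sk\le5sk$ steps.

At most $C_j/(sk)$ turns of core $j$ contain $sk$ requests.
If a turn contains $2k$ distinct pages, the given schedule carries out at least $k$ fetches while core $j$ serves these requests.
It completes at most $\kappa C_j/s$ fetches by time $C_j$, so there are at most $\kappa C_j/(sk)$ such turns.
Core $j$ therefore needs at most $1+2\kappa C_j/(sk)$ cycles of turns, each of length at most $15skY$.
\end{proof}

The lower bound rests on a statement about strings.
A \emph{cover} of some strings is a common supersequence together with an embedding of each string, such that every position is used.
Its \emph{weight} is the sum of $1/g$ over its positions, where $g$ is the number of strings that use the position.
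An \emph{online merger} repeatedly chooses a string and consumes its next symbol, until all strings are exhausted.
It knows only the consumed symbols and the next symbol of each string.
We cut the merged sequence into \emph{windows} of $W$ consecutive symbols.
A window is \emph{rich} if it has at least $2W/5$ distinct symbols.

\begin{lemma}
\label{lemma-strings}
Let $W$ be sufficiently large in terms of $\kappa$.
There is a finite alphabet such that, for arbitrarily large multiples $n$ of $2W$, there are random strings $S_1,\dots,S_\kappa$ of length $n$ with the following properties.
\begin{itemize}
\item[(a)] The strings always have a cover of weight at most $36n/\kappa$.
\item[(b)] For every deterministic online merger, the expected fraction of rich windows is at least $9/10$.
\end{itemize}
\end{lemma}

\noindent The proof is in Appendix~\ref{appendix-strings}.
We apply the lemma with $W\ge20\kappa+40\xi$ and build a paging input.
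Each symbol $a$ receives its own set $U_a$ of $k$ pages.
Each page receives an independent, uniformly random ranking of the cores.
In a \emph{pass} over $U_a$, core $j$ requests every page of $U_a$ once: first the pages that rank $j$ first, then those that rank $j$ second, and so on.
The sequence of core $j$ is obtained from $S_j$ by replacing each occurrence of a symbol $a$ with a \emph{segment} of $Y$ passes over $U_a$.

\begin{proposition}
\label{proposition-offline}
The expected optimal makespan of this input is at most $108\,nk\,(s/\kappa+Y)$.
\end{proposition}
\begin{proof}
Process the positions of the cover from Lemma~\ref{lemma-strings}(a) in order, emptying the cache before each.
Consider a position with symbol $a$ that is used by a set $J$ of $g$ cores.
These cores make their first pass in $\kappa$ stages.
In stage $i$, each core of $J$ serves the pages that rank it $i$-th.
Different cores serve different pages in a stage, so they run in parallel.

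A core faults on a page exactly when it is the first member of $J$ in the ranking of that page.
Its number of faults in stage $i$ is therefore binomial with mean $kq_i$, where $q_i$ is the same for all cores of $J$ and $\sum_iq_i=1/g$.
Its number of requests in a stage is binomial with mean $k/\kappa$.
By~\eqref{eq-max} and $k\ge\kappa^3$, the first pass takes expected time at most
\begin{equation*}
s\Big(\frac{2k}{g}+\kappa\ln\kappa\Big)+2k+\kappa\ln\kappa\le\frac{3sk}{g}+3k .
\end{equation*}
The remaining passes consist of hits and take $(Y-1)k$ steps.
So the position costs at most $(3sk+3Yk\kappa)/g$ in expectation.
Summing over the cover proves the claim.
\end{proof}

\begin{proposition}
\label{proposition-online}
Every online algorithm has expected mean completion time $\Omega(nskY)$ on this input.
\end{proposition}
\begin{proof}
Fix the rankings and the random bits of the algorithm.
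List the segments by completion time, breaking ties by core index.
Nothing about a segment is revealed before the preceding segment of its core is complete, so this list is produced by a deterministic online merger.

Consider a rich window.
Let $t_0$ and $t_1$ be the completion times of the previous window and of this one, with $t_0=0$ for the first window, and let $\Delta=t_1-t_0$.
Call a symbol $a$ \emph{good} if
\begin{itemize}
\item[-] it occurs between one and four times in the window;
\item[-] it is not the symbol of any core's first segment in the window, or of any core's first segment after the window;
\item[-] fewer than $k/4$ pages of $U_a$ occupy slots at step $t_0$.
\end{itemize}
There are at least $2W/5-W/5-2\kappa-4\xi\ge W/10$ good symbols.
If $a$ is good, then all requests to $U_a$ during steps $t_0+1,\dots,t_1$ come from at most four segments, which lie entirely within these steps.
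These steps provide $\kappa\Delta$ units of fetching time and $\xi k\Delta$ units of slot time.

Every good symbol needs at least $3k/4$ fetches.
Hence
\begin{equation}
\label{eq-first}
\Delta\ge\frac{Wsk}{14\kappa}.
\end{equation}
For a second bound, let $N_a(t)$ be the number of slots occupied by $U_a$ at step $t$.
Suppose first that $N_a(t)\ge k/2$ for some $t\in(t_0,t_1]$.
Let $t'\ge t_0$ be the last earlier step with $N_a(t')<k/4$.
More than $k/4$ fetches of $U_a$ begin in $(t',t]$, and one of the at most four segments begins more than $k/16$ of them.
Thus $t-t'\ge s(k/16-1)\ge sk/32$, and $a$ uses at least $sk^2/128$ units of slot time.

Otherwise $N_a<k/2$ throughout.
Then more than $k/2$ fetches of $U_a$ begin during each of the $Y$ passes of a segment of $a$.
So $a$ uses at least $Ysk/2$ units of fetching time.
Counting the good symbols of both kinds and using $\kappa/Y\le\xi$, we get
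\begin{equation}
\label{eq-second}
\frac{W}{10}\le\frac{128\,\xi\Delta}{sk}+\frac{2\kappa\Delta}{Ysk}\le\frac{130\,\xi\Delta}{sk}.
\end{equation}
Since $Y\le2\kappa/\min\{\xi,\kappa\}$, inequalities~\eqref{eq-first} and~\eqref{eq-second} give $\Delta\ge WskY/(2600\kappa)$.

There are $\kappa n/W$ windows.
By Lemma~\ref{lemma-strings}(b), the first half of them includes at least $2\kappa n/(5W)$ rich windows in expectation.
So the expected time at which half of all segments are complete is $\Omega(nskY)$.
Fewer than half of the cores finish before that time.
\end{proof}

The mean completion time is at most the makespan, so both propositions apply to both objectives.
Average the inequality $\E[\algor]\le\rho\cdot\optim+\beta$ over the random input and let $n\to\infty$.
This gives
\begin{equation*}
\rho=\Omega\Big(\frac{sY}{s/\kappa+Y}\Big)=\Omega(\min\{s,\kappa Y\}),
\end{equation*}
which completes the proof of Theorem~\ref{theorem-main}.

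\section{The independent case}
\label{section-iid}
We need two lemmas, both proved in Appendix~\ref{appendix-iid}.
The first says that no interleaving of well-spread independent requests creates many coincidences.

\begin{lemma}
\label{lemma-faults}
Let $1\le r\le2\kappa$.
Fix a set of \emph{marked} requests whose pages are independent, each taking any given value with probability at most $1/(2^{13}rk)$.
Suppose that a set $A$ of cores has $a$ marked requests, and the other cores have at most $ra$.
Suppose also that either $A$ contains all cores, or no page receives both marked and unmarked requests.
Then, with probability at least $1/2$, the cores of $A$ fault at least $a/8-k$ times in every schedule with $k$ slots.
\end{lemma}

\noindent The second lemma shows how the other cores can fetch for a heavily loaded one.

\begin{lemma}
\label{lemma-helpers}
Let all cores have the same distribution, with tail $\tau$.
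Let $R$ be an integer with $2\le R\le\kappa$, and let $\lambda_1=\kappa-1$ and $\lambda_2=\dots=\lambda_\kappa=R-1$.
Then
\begin{equation*}
\E[\optim]\le n_1\Big(3+\frac{5sR}{\kappa}\,\tau(\lfloor k/4\rfloor)+s\,\tau(\lfloor Rk/8\rfloor)\Big)+o(n).
\end{equation*}
\end{lemma}

\noindent{\bf The upper bound in Theorem~\ref{theorem-iid}.}
Let $x=2^{13}k$, and let $\tau_j$ be the tail of $\pi_j$.
If $\tau_j(x)=0$, mark no request of core $j$.
Otherwise, let $p_1\ge p_2\ge\cdots$ be the probabilities of $\pi_j$, and independently mark each request of core $j$ to its $i$-th page with probability $\min\{1,p_x/p_i\}$.
A request is then marked with probability $xp_x+\tau_j(x)\ge\tau_j(x)$.
Given that it is marked, each page has probability at most $1/x$.

Condition on which requests are marked, and apply Lemma~\ref{lemma-faults} with $r=1$ and with $A$ the set of all cores.
A schedule with $F$ faults has makespan at least $sF/\kappa$, so
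\begin{equation}
\label{eq-total}
\E[\optim]\ge\frac{s}{16\kappa}\sum_jn_j\,\tau_j(2^{13}k)-o(n).
\end{equation}
Now run the cores one after another, using LRU with $2x$ slots.
For core $j$, compare LRU with the algorithm that keeps the $x$ most probable pages of $\pi_j$ and has one further slot.
By the Sleator--Tarjan theorem, LRU faults at most $2n_j\tau_j(x)+o(n)$ times in expectation.
By~\eqref{eq-total} and $n_j\le\optim$, the expected makespan is at most
\begin{equation*}
\sum_jn_j+2s\sum_jn_j\tau_j(x)+o(n)\le33\kappa\,\E[\optim]+o(n).
\end{equation*}
If $s<\kappa$, we instead run all cores at once with one private slot each, which gives ratio at most $s+1$.
\medskip

\noindent{\bf The lower bound in Theorem~\ref{theorem-iid}.}
When a request of core $1$ is revealed, it is independent of the past.
With probability at least $\tau_1(K)$ its page occupies no slot, and then completing it takes at least $s$ steps.
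So every online algorithm satisfies
\begin{equation}
\label{eq-online}
\E[\algor]\ge n_1\max\{1,\ s\,\tau_1(K)\}.
\end{equation}
If $\kappa\ge16\xi$, take the uniform distribution on $2K$ pages and apply Lemma~\ref{lemma-helpers} with $R=16\xi$.
Then $\tau(K)=1/2$ and $\tau(Rk/8)=0$, so
\begin{equation*}
\roe(\algor)\ge\frac{s/2}{3+80s\xi/\kappa}=\Omega(\min\{s,\kappa/\xi\}).
\end{equation*}
If $\kappa<16\xi$, a distribution on a single page gives $\roe(\algor)\ge1$, which suffices.

\section{The power-law case}
\label{section-power-law}
We now prove Theorem~\ref{theorem-power}.
For $1\le x\le m/2$, comparison with an integral gives $\tau(x)=\Theta(x^{1-\alpha})$.
Write $\sigma=sk^{1-\alpha}$, and note that
\begin{equation}
\label{eq-psi}
\frac{\Psi}{2}\le\frac{1+\sigma}{1+\sigma\kappa^{1/\alpha-1}}\le\Psi .
\end{equation}

\noindent{\bf No online algorithm beats $\Psi$.}
Apply Lemma~\ref{lemma-helpers} with $R=\lceil\kappa^{1/\alpha}\rceil$.
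Both $R/\kappa$ and $R^{1-\alpha}$ are $O(\kappa^{1/\alpha-1})$, so $\E[\optim]=O\big(n_1(1+\sigma\kappa^{1/\alpha-1})\big)$ for large $n$.
By~\eqref{eq-online}, $\E[\algor]=\Omega(n_1(1+\sigma))$.
The lower bound follows from~\eqref{eq-psi}.
\medskip

\noindent{\bf PLFU attains $\Psi$.}
Take any load profile, let core $1$ have the largest load, and put $R=\sum_jn_j/n_1\in[1,\kappa]$.
By the law of large numbers,
\begin{equation*}
\E[\plfu]\le n_1\big(1+s\,\tau(\lfloor k/2\rfloor)\big)+o(n)=O\big(n_1(1+\sigma)\big).
\end{equation*}
We have $\optim\ge n_1$, and~\eqref{eq-total} gives $\E[\optim]=\Omega(n_1\sigma R/\kappa)$.

For a third bound, let $x=\lceil2^{14+\alpha}Rk\rceil\le m/2$, and mark all requests to pages $i>x$.
Since $\tau(x)\ge xp_{2x}\ge x2^{-\alpha}p_{x+1}$, a marked request takes any given value with probability at most $2^\alpha/x\le1/(2^{13}\cdot2Rk)$.
With probability $1-o(1)$, core $1$ has $a\ge n_1\tau(x)/2$ marked requests and the other cores have at most $2Ra$.
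Condition on such a set of marked requests, and apply Lemma~\ref{lemma-faults} with $A=\{1\}$ and $r=2R$.
Each fault of core $1$ takes it $s$ steps, so $\E[\optim]=\Omega(sn_1\tau(x))=\Omega(n_1\sigma R^{1-\alpha})$.

Together, the three bounds give
\begin{equation*}
\roe(\plfu)=O\bigg(\frac{1+\sigma}{1+\sigma\,(R/\kappa+R^{1-\alpha})}\bigg).
\end{equation*}
For every $R$, one of $R/\kappa$ and $R^{1-\alpha}$ is at least $\kappa^{1/\alpha-1}$, so this is $O(\Psi)$ by~\eqref{eq-psi}.
For equal loads $R=\kappa$, and it is $O(1)$.

\section{Concluding remarks}
\label{section-conclusion}
With slow faults and a constant-factor larger cache, sharing pages raises the optimal ratio of parallel paging from $O(\log\kappa)$ to $\Theta(\kappa^2)$.
Independence of the requests removes one factor of $\kappa$.
For power-laws with $\alpha>1$, the constant ratio of~\cite{mari} carries over to makespan when the loads are equal, but can fail for every online algorithm when they are not.

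\paragraph{Scope of the bounds.}
Our lower bounds are proved for demand fetching, where an idle core cannot load a page that it has not requested.
The inputs behind Theorem~\ref{theorem-main} use a finite but enormous number of pages.
Those behind Theorems~\ref{theorem-iid} and~\ref{theorem-power} need only $O(K)$ and $O(\kappa K)$ pages, respectively.

\paragraph{Future directions.}
Does the quadratic lower bound hold with polynomially many pages, or when $k$ is close to $\kappa$?
How does the ratio pass from logarithmic to quadratic when each page may be shared by only a bounded number of cores?
It would also be useful to know the right dependence on $\xi$ in Theorem~\ref{theorem-iid}.

\appendix

\section{Proof of Lemma~\ref{lemma-strings}}
\label{appendix-strings}

\subsection{Encoding a graph by strings}

\begin{lemma}
\label{lemma-graph}
Let $G$ be a graph with vertex set $V$ and at least one edge.
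Let $D=2^{|V|-1}$ and $W\ge1$.
There are strings $P_v$, $v\in V$, of a common length $\ell$ divisible by $WD$, with the following properties.
\begin{itemize}
\item[(i)] Each $P_v$ is a concatenation of \emph{rounds} of $D$ symbols. The rounds carry the \emph{tags} $1,\dots,W$ in cyclic order, starting from $1$. Rounds with different tags share no symbol.
\item[(ii)] Let $I$ be an independent set, and take one round from each $P_v$ with $v\in I$. These rounds contain at least $|I|D/2$ distinct symbols.
\item[(iii)] For every nonempty clique $Q$, the strings $P_v$, $v\in Q$, have a cover of weight at most $9\ell/|Q|$.
\end{itemize}
\end{lemma}
\begin{proof}
Call the $2D$ subsets $y\subseteq V$ \emph{tracks}, and fix an order on them.
For each nonempty independent set $I$, pair each track $y$ with the symmetric difference $y\triangle(V\setminus I)$.
This is a different track because $I\ne V$.
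Write $[y]_I$ for the pair containing $y$, and let $\chi_I$ be a function that equals $1$ on one track of each pair and $0$ on the other.
A vertex of $I$ lies in both tracks of a pair or in neither.
A vertex outside $I$ lies in exactly one of them.

A \emph{clock} $f$ consists of a vector $f_{I,p}\in\Z^I$ for every such $I$ and each of its pairs $p$.
We regard $f$ as a point of $\Z^d$, where $d$ is the total number of coordinates.
Let $e_u$, $u\in I$, be the unit vectors of $\Z^I$.
For $X\subseteq V$, define the symbol
\begin{equation*}
\langle X,y,f\rangle=\bigg(y,\ \Big(f_{I,[y]_I}+\chi_I(y)\sum_{u\in X\cap I}e_u\Big)_{I}\bigg).
\end{equation*}
The round $T_v(f)$ lists $\langle\{v\},y,f\rangle$ over the $D$ tracks $y\ni v$.
Let $L$ be a large integer.
The string $P_v$ runs through $f\in\{1,\dots,L\}^d$ in lexicographic order.
For each $f$ it lists $W$ copies of $T_v(f)$, with the tag $i$ attached to every symbol of the $i$-th copy.
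Thus $\ell=WDL^d$, and (i) holds.

For (ii), consider a pair $\{y,y'\}$ of $I$.
If $v\in y\cap I$, the chosen round of $P_v$ has a symbol on each of these two tracks, and their $I$-components differ by $\pm e_v$.
So the $I$-components of the chosen symbols on these two tracks span a space of dimension at least $|y\cap I|$.
There are therefore at least $|y\cap I|$ distinct symbols on them.
Each $v\in I$ lies in $D/2$ pairs, so summing over the pairs gives (ii).

For (iii), let $Z(f)$ list $\langle Q,y,f\rangle$ over all tracks.
For $v\in Q$, define a clock $\delta^v\in\{0,1\}^d$ as follows.
If $v\in I$, put $\delta^v_{I,p}=0$.
If $v\notin I$, let $y$ be the unique track of $p$ that contains $v$, and put $\delta^v_{I,p}=\chi_I(y)\sum_{u\in Q\cap I}e_u$.
Then
\begin{equation*}
\langle\{v\},y,f+\delta^v\rangle=\langle Q,y,f\rangle\qquad\text{for all }y\ni v .
\end{equation*}
Indeed, the $I$-components agree for $v\in I$ because then $Q\cap I=\{v\}$, and for $v\notin I$ by the choice of $\delta^v$.
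So $T_v(f+\delta^v)$ is a subsequence of $Z(f)$.
List $W$ tagged copies of $Z(f)$ for each $f\in\{0,\dots,L\}^d$, in lexicographic order.
Translations preserve this order, so the list contains every $P_v$ with $v\in Q$.
Deleting unused positions gives a cover.

If $f\in\{1,\dots,L-1\}^d$, the position of $Z(f)$ on track $y$ is used by $g=|y\cap Q|$ strings.
For a uniformly random track, $g$ is binomial with parameters $|Q|$ and $1/2$, so $\E[1/(g+1)]\le2/|Q|$.
Since $1/g\le2/(g+1)$ for $g\ge1$, each copy of $Z(f)$ has weight at most $8D/|Q|$.
These clocks contribute at most $8\ell/|Q|$ in total.
The other clocks contribute at most $2DW\big((L+1)^d-(L-1)^d\big)$, which is at most $\ell/|V|$ for large $L$.
\end{proof}

\subsection{A placement problem}
Set
\begin{equation*}
\Gamma=300\kappa,\quad B=\Gamma^2,\quad h=4\kappa^3B^2,\quad H=\kappa h,\quad \mu=H2^{H-1},\quad M=(H+h)2^{H-1}.
\end{equation*}
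Then $M=(1+1/\kappa)\mu$, and $B2^r$ divides $M$ for all $r<H$.

Consider a complete binary tree with levels $0,\dots,H-1$, counted from the leaves.
A node of level $r$ is a \emph{job} of length $2^r$, and it has a \emph{color} $\varphi\in\{0,\dots,B-1\}$.
The jobs are ordered by the in-order traversal.
Every level has total length $2^{H-1}$, so all jobs together have length $\mu$.
A job may be \emph{placed} on an interval $[a2^r,(a+1)2^r)$ if $a$ is an integer with $a\equiv\varphi\pmod B$.

\begin{lemma}
\label{lemma-placement}
For any colors, one can discard jobs of total length at most $\mu/\kappa^2$ and place the others, in order, on disjoint subintervals of $[0,M)$.
\end{lemma}
\begin{proof}
We proceed from the root down.
A node of level $r$ receives a real interval of length $(r+1+x)2^r$ for its subtree, where $x\ge0$ is its \emph{slack}.
The root receives $[0,M)$ and has slack $h$.
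If $x<B$, discard the whole subtree.
Otherwise place the job as close to the middle of the interval as its color allows.
The allowed places are $B2^r$ apart.
So the two remaining parts have lengths $(r+x+\theta)2^{r-1}$ and $(r+x-\theta)2^{r-1}$ for some $|\theta|\le B$, and both are nonnegative.
If $r\ge1$, give them to the children, whose slacks are then $x+\theta$ and $x-\theta$.

Along a uniformly random path from the root, the slack, stopped when it falls below $B$, is a martingale.
It has fewer than $H$ increments, each of absolute value at most $B$.
By Kolmogorov's maximal inequality, it falls below $B$ with probability at most
\begin{equation*}
\frac{HB^2}{(h-B)^2}\le\frac{4\kappa B^2}{h}=\frac1{\kappa^2}.
\end{equation*}
So at most this fraction of each level is discarded.
\end{proof}

\subsection{The random strings}
Let $G$ have a vertex $(j,u,r,\varphi)$ for all $1\le j\le\kappa$, $0\le u<M^{j-1}$, $0\le r<H$ and $0\le\varphi<B$.
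For $j<j'$, join $(j,u,r,\varphi)$ to $(j',u',r',\varphi')$ exactly when
\begin{equation}
\label{eq-adjacent}
\Big\lfloor\frac{u'}{2^rM^{j-1}}\Big\rfloor\equiv\varphi\pmod B .
\end{equation}
There are no other edges.
Since $B2^rM^{j-1}$ divides $M^{j'-1}$, condition~\eqref{eq-adjacent} is unchanged if $u'$ is replaced by an integer congruent to it modulo $M^{j'-1}$.
The graph, and hence $D$, depends only on $\kappa$.
Let $W\ge20\kappa D$, and take the strings $P_v$ from Lemma~\ref{lemma-graph}.

Let $c$ be any positive integer.
To build $S_j$, take $cM^{\kappa-j}$ trees and list their jobs, tree after tree.
All colors in all strings are independent and uniform.
Replace each job of level $r$ by $2^rM^{j-1}$ \emph{blocks}.
This gives $b=c\mu M^{\kappa-1}$ blocks, which we number from $0$.
If block $i$ belongs to a job of level $r$ and color $\varphi$, its \emph{label} is $v=(j,\,i\bmod M^{j-1},\,r,\,\varphi)$, and its content is $P_v$.
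The length of $S_j$ is $n=b\ell$, a multiple of $2W$, and the alphabet does not depend on $c$.
\medskip

\noindent{\bf Proof of (a).}
We arrange the blocks in columns $0,\dots,cM^\kappa-1$.
Apply Lemma~\ref{lemma-placement} to every tree.
Suppose that a job of tree number $q\ge0$ of $S_j$ is placed on $[a2^r,(a+1)2^r)$.
Put its blocks in consecutive columns, starting from column $(qM+a2^r)M^{j-1}$.
This preserves the order of $S_j$.
Moreover, the number of each of these blocks is congruent to its column modulo $M^{j-1}$.

Let column $t$ hold a block of this job and a block of $S_{j'}$ with $j'>j$.
We may use $t$ in place of $u'$ in~\eqref{eq-adjacent}, and
\begin{equation*}
\Big\lfloor\frac{t}{2^rM^{j-1}}\Big\rfloor=\frac{qM}{2^r}+a\equiv\varphi\pmod B .
\end{equation*}
So the labels in each column form a clique.

There are $(1+1/\kappa)b$ columns, and at most $b/\kappa$ blocks are discarded in all strings together.
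If $\gamma_t$ is the number of blocks in column $t$, then $\sum_t(\kappa-\gamma_t)\le b+b/\kappa$.
For $\gamma_t\ge1$ we have $1/\gamma_t\le1/\kappa+(\kappa-\gamma_t)/\kappa$.
Give each discarded block a new column of its own, inserted so as to respect the order of its string.
The sum of $1/\gamma_t$ over all nonempty columns is then at most
\begin{equation*}
2\Big(1+\frac1\kappa\Big)\frac b\kappa+\frac b\kappa\le\frac{4b}{\kappa}.
\end{equation*}
Concatenating the covers from Lemma~\ref{lemma-graph}(iii) gives a cover of weight at most $36b\ell/\kappa=36n/\kappa$.
\medskip

\noindent{\bf Proof of (b).}
For $j<j'$, say that $S_{j'}$ \emph{spoils} a job of $S_j$ if some window contains a symbol from a block of this job and a symbol from a block of $S_{j'}$, and the labels of the two blocks are adjacent.

Fix $j<j'$ and a job of $S_j$ with $\Lambda=2^rM^{j-1}$ blocks and color $\varphi$.
Let $i_0$ be the number of fully consumed blocks of $S_{j'}$ when the first symbol of the job is revealed.
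Let $i_1$ be this number when the last symbol of the job is consumed.
The run of the merger up to the first of these moments does not depend on $\varphi$, so $\varphi$ is independent of $i_0$.

Since $W\le\ell$, a block of $S_{j'}$ that shares a window with the job has number $i\in[i_0-1,i_1+1]$.
It spoils the job only if $\lfloor i/\Lambda\rfloor\equiv\varphi\pmod B$.
On the range $[i_0-1,i_0+\Gamma\Lambda+1]$, the quotient $\lfloor i/\Lambda\rfloor$ takes at most $\Gamma+3$ values.
Hence
\begin{equation*}
\Pr\big[S_{j'}\text{ spoils the job and }i_1-i_0\le\Gamma\Lambda\big]\le\frac{\Gamma+3}{B}\le\frac2\Gamma .
\end{equation*}
The differences $i_1-i_0$ sum to at most $b$ over the jobs of $S_j$.
So the jobs with $i_1-i_0>\Gamma\Lambda$ have at most $b/\Gamma$ blocks in total.
Summing over $j'$, the expected fraction of all symbols that lie in spoiled jobs is at most $3\kappa/\Gamma=1/100$.
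Therefore the expected fraction of windows with more than $W/10$ such symbols is at most $1/10$.

Every other window is rich.
Indeed, at most $2\kappa D\le W/10$ of its symbols lie in rounds that are only partly inside it.
So at least $4W/5$ of its symbols lie in whole rounds of unspoiled jobs.
Group these rounds by tag.
A tag recurs in a string only after $W$ rounds, so each group has at most one round from each string.
The labels in a group are thus distinct, and they form an independent set because none of the jobs is spoiled.
By Lemma~\ref{lemma-graph}(i) and (ii), the window has at least $2W/5$ distinct symbols.
\qed

\section{Missing proofs in Section~\ref{section-iid}}
\label{appendix-iid}

\begin{proof}[Proof of Lemma~\ref{lemma-faults}]
Let $w=4k$ and $q=\lfloor a/w\rfloor$.
We may assume $q\ge1$, so that $a\le2qw$.
Given a schedule, order all requests by starting time, and cut after every $w$-th marked request of $A$.
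Consider the $q$ complete \emph{pieces}.
The \emph{pattern} of the schedule records how many marked requests of each core lie in each piece.
It determines which marked requests these are.
A pattern consists of $\kappa q$ nonnegative integers with sum at most $qw+2rqw\le5\kappa qw$.
Since $\kappa\le k^{1/3}$, the number of patterns is at most
\begin{equation*}
\binom{5\kappa qw+\kappa q}{\kappa q}\le\big(e(5w+1)\big)^{\kappa q}\le(60k)^{\kappa q}\le2^{qw}.
\end{equation*}

Fix a pattern.
Call a piece \emph{light} if it has at most $16rw$ marked requests from outside $A$.
At least $7q/8$ pieces are light.
Expose the pages of all marked requests from outside $A$.
Then expose, one at a time, those of the marked requests of $A$ in light pieces.
Call such a request a \emph{repeat} if its page has already been exposed in the same piece.
This has conditional probability at most $17rw/(2^{13}rk)<1/64$.
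So the probability of at least $qw/2$ repeats is at most $2^{qw}64^{-qw/2}=4^{-qw}$.
By a union bound, with probability at least $1/2$ every pattern has at least $3qw/8$ non-repeats.

Assume this event, and take any schedule.
The non-repeats of a piece have distinct pages.
At most $k$ of these pages occupy slots when the piece starts, and each of the others is fetched by a request in the piece.
That request belongs to $A$.
This is trivial if $A$ contains all cores.
Otherwise every request to the page is marked, and no marked request from outside $A$ in the piece has this page.
So the cores of $A$ fault at least $3qw/8-qk=qw/8\ge a/8-k$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma-helpers}]
There are $N=Rn_1$ requests.
Core $1$ makes a $1/R$ fraction of them.
We call the other cores \emph{helpers}; since $R\le\kappa$, each makes at most a $1/\kappa$ fraction.

Extend each sequence by infinitely many independent requests.
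Merge the sequences by choosing the owner of each position independently, with probabilities proportional to the loads.
The pages of the merged sequence are independent and identically distributed, and they are independent of the owners.
By Chebyshev's inequality, with probability $1-o(1)$ the first $N-\lceil N^{2/3}\rceil$ positions contain only actual requests.
In that case we schedule this prefix as described below, and then serve the remaining requests one at a time.
Otherwise we serve all requests one at a time.
These two provisions cost $o(n)$ in expectation, so it suffices to bound the expected time for the prefix.

Let $b=\lfloor k/4\rfloor$, and note that $b\ge\kappa\ln\kappa\ge\kappa$.
The $b$ most probable pages stay in the cache once loaded, and loading them costs $o(n)$.
Call the other pages \emph{cold}.
We may assume $\tau(b)>0$, since otherwise running all cores at once proves the lemma.
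Cut the prefix into \emph{batches} after every $b$-th cold request.
The expected number of batches is at most $1+N\tau(b)/b$.
In each batch, the helpers first serve their requests in parallel, and then core $1$ serves its own.
Nothing is evicted within a batch.

At the end of a batch, call a cold page $i\le\lfloor Rk/8\rfloor$ \emph{reserved} if its next request in the merged sequence belongs to core $1$.
Evict all cold pages that are not reserved.
If more than $\lfloor k/2\rfloor$ reserved pages remain, \emph{drop} the excess.
The schedule uses at most $b+b+\lfloor k/2\rfloor\le k$ slots.

Condition on the pages of the merged sequence, which determine the batches.
By~\eqref{eq-max}, the helpers spend expected time at most
\begin{equation*}
\frac{2t}{\kappa}+\ln\kappa+s\Big(\frac{2b}{\kappa}+\ln\kappa\Big)\le\frac{2t}{\kappa}+\frac{4sb}{\kappa}
\end{equation*}
on a batch of length $t$.
Their total expected time is therefore at most $2N/\kappa+4sN\tau(b)/\kappa+o(n)$.

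Under the same conditioning, the next requests of different pages have independent owners.
So the number $X$ of reserved pages at the end of a batch is binomial, with mean and variance at most $k/8$.
Using $(z-u)^+\le z^2/(4u)$ for $u>0$, the expected number of dropped pages is at most
\begin{equation*}
\E\big[(X-\lfloor k/2\rfloor)^+\big]\le\frac{\operatorname{Var}X}{4(\lfloor k/2\rfloor-\E X)}\le1 .
\end{equation*}

Consider a request of core $1$ to a cold page $i\le\lfloor Rk/8\rfloor$, other than the first request to this page in the merged sequence.
If the previous request to $i$ is in the same batch, the page is still in the cache.
Otherwise the page was reserved at every batch end in between, and it is in the cache unless it was dropped.
Each drop causes at most one fault.
So the expected time of core $1$ is at most
\begin{equation*}
n_1+sn_1\tau(\lfloor Rk/8\rfloor)+\frac{sN\tau(b)}{b}+o(n).
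\end{equation*}
Adding the time of the helpers, and using $b\ge\kappa$ and $N=Rn_1\le\kappa n_1$, proves the lemma.
\end{proof}

\end{document}
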